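# NO ALIASING FOR MULTIDIMENSIONAL INTEGRATED JUMP DIFFUSIONS WITH POWER-LAW JUMPS AND ASYMPTOTICALLY AFFINE DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary jump diffusion $V$ in $\mathbb R^d$, $d\ge2$, with Lipschitz coefficients is observed only through

$$X_t:=\int_0^tV_s\,\mathrm ds$$

at the multiples of a fixed step $\Delta>0$. We assume that the Lévy density has a power-law tail of index larger than one in every direction. We also assume that, at infinity, the drift approaches a stable affine map and the diffusion coefficient converges. The jump coefficient is scalar, positive, $\mathcal C^2$ and equal to one outside a compact set. We prove that, for every $\Delta$, the law of six consecutive increments of $X$ determines the drift, the diffusion matrix, the jump coefficient and the Lévy measure. Neither reversibility nor ellipticity is needed. In the same class, exact observations of $V$ at the same times do not determine the drift.

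We also prove identification from the whole sequence of increments when there are no jumps, the diffusion coefficient is constant and invertible, and the drift is stable affine outside a compact set. A minimum contrast estimator is strongly consistent over compact families of these models.

**Mathematics Subject Classification.** 62M05, 62G05, 60J76.

**Keywords and phrases:** Integrated jump diffusion, low-frequency data, aliasing, nonparametric identification, heavy tails.

## 1. Introduction

Let $(X_t,V_t)$ take values in $\mathbb R^d\times\mathbb R^d$ and solve

$$
\begin{aligned}
\mathrm dX_t&=V_t\,\mathrm dt,\qquad X_0=0,\\
\mathrm dV_t&=b(V_t)\,\mathrm dt+\sigma(V_t)\,\mathrm dW_t+\xi(V_{t-})\,\mathrm dL_t .
\end{aligned}\tag{1.1}
$$

Here $W$ is a standard Brownian motion, and $L$ is an independent centered pure jump Lévy process whose Lévy measure satisfies $\int(|z|^2\wedge|z|)\,\nu(\mathrm dz)<\infty$. The process $V$ is stationary and hidden. The data are $X_\Delta,X_{2\Delta},\dots$, where $\Delta$ is fixed and need not be small. We ask whether these data determine the dynamics of $V$.

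Such data arise whenever an instrument accumulates a signal. Examples are the positions of a particle, flow variables in economics, and ice-core measurements (see Ditlevsen and Sørensen [4]). For ice cores, a heavy-tailed driving noise was proposed by Ditlevsen [3].

Funke and Schmisser [6] constructed an adaptive estimator of $b$ for $d=1$, extending work of Comte *et al.* [2] on processes without jumps. Kernel estimators were studied by Nicolau [16] and by Ji and Zhu [12], and parametric efficiency by Gloter and Gobet [7]. All these papers let $\Delta\to0$, so that a local average of $V$ is close to a value of $V$. In particular, the risk bound of [6] contains a term of order $\Delta$, whatever the sample size. The methods of [4] allow a fixed step, but are parametric.

At a fixed step there is an obstruction even when $V$ itself is observed. Adding one full turn per sampling interval to a rotation-invariant system leaves the samples unchanged. This is the aliasing problem of Phillips [18] and Hansen and Sargent [9]. The low-frequency identification results of Hansen and Scheinkman [10], Gobet *et al.* [8] and Nickl [15] avoid it through reversibility.

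There are indications that aggregation can help. For scalar autoregressions in discrete time, Palm and Nijman [17] found that it removes a sign ambiguity, and Mlikota [14] developed this observation. Christensen *et al.* [1] give conditions for local identification of linear continuous-time models from stocks or flows. We know of no nonparametric identification theorem for multidimensional integrated processes at a fixed step.

Our main result, Theorem 3.3, is such a theorem. Suppose that $d\ge2$, that the jumps have a power-law tail, and that the model approaches a Lévy driven Ornstein-Uhlenbeck model at infinity, in the sense of Assumptions A1 and A2 below. Then the law of six consecutive increments of $X$ determines $(b,\sigma\sigma^\top,\xi,\nu)$. On any given ball, $b$ and $\sigma$ may be arbitrary Lipschitz functions, and the limiting model is unknown as well. The class contains infinite families of drifts with the same law of $(V_{k\Delta})_k$ (Section 5). The integral of the process thus identifies dynamics which its exact values do not.

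The proof uses the heavy tails which Assumption A5 of [6] excludes. Suppose that a jump of size $R\gg1$ occurs at time $s$ inside a sampling window. It sends $V$ to a region where the motion is nearly linear. The next increment of $X$ reveals the orbit on which $V$ has landed. One coordinate of the current increment then reveals $s$, up to an error of order $1/R$. The other $d-1$ coordinates contain the integral of $V$ *up to time $s$*, plus an independent noise which can be deconvolved. The law of the data therefore carries information on windows of every length below $\Delta$. Jumps in the opposite direction, from far away to a bounded region, show that this information separates the coefficients.

Two further results do not use heavy tails. Theorem 3.4 gives a closed formula for a stable drift matrix, when the drift is affine and the noise has a finite, nondegenerate covariance. Theorem 3.5 treats constant, nondegenerate Brownian noise and a drift that is stable affine outside a compact set.

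**Remark 1.1.** We borrow three ideas. The principle of one big jump is classical; see Hult and Lindskog [11] for stochastic integrals. We need it jointly with the fluctuations of order one, and prove that version. The kernel $\psi$ below is a matrix analogue of the triangular kernel of [2, 6]. The proof of Theorem 3.5 is a probabilistic counterpart of the high-velocity method in inverse scattering (Enss and Weder [5]).

**Remark 1.2.** We obtain identification and consistency, but no rate of convergence. Nonlinear drifts with jumps are not covered when $d=1$, which is the setting of [6], or when the jumps have light tails.

## 2. Assumptions

A matrix is called stable if all its eigenvalues have negative real part.

**A1.**

i) The functions $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are Lipschitz.

ii) There are a stable matrix $A$, a vector $a$ and a matrix $\sigma_\infty$ such that
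$$h(v):=b(v)-Av-a\to0\quad\text{and}\quad\sigma(v)\to\sigma_\infty\qquad\text{as }|v|\to\infty .$$

iii) The function $\xi:\mathbb R^d\to(0,\infty)$ is $\mathcal C^2$ and equals $1$ outside a compact set.

We combine A1 with one of two assumptions on the noise.

**A2.** The dimension is $d\ge2$. Outside some ball, $\nu$ has a density $\lambda$, and $\lambda(z)/m(z)\to1$ as $|z|\to\infty$. Here $m$ is continuous and positive on $\mathbb R^d\setminus\{0\}$, and homogeneous of degree $-d-\alpha$ for some $\alpha>1$.

**A3.** The dimension is $d\ge1$. We have $\nu=0$ and $\xi=1$, the matrix $\sigma$ is constant and invertible, and $h$ has compact support.

**Remark 2.1.** None of the objects in these assumptions is supposed to be known. The value $1$ in A1,iii) fixes the scale of $L$. Under A2, the small jumps are arbitrary and $\sigma$ may vanish.

We write
$$Y_k:=\frac1\Delta\big(X_{(k+1)\Delta}-X_{k\Delta}\big).$$
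The process $(V_{\Delta t})$ solves (1.1) with coefficients $(\Delta b,\sqrt\Delta\,\sigma,\xi,\Delta\nu)$, which satisfy the same assumptions. **We therefore take $\Delta=1$ in the propositions, lemmas and proofs.**

Set
$$\Phi:=e^{A},\qquad B(t):=\int_0^te^{rA}\mathrm dr=A^{-1}(e^{tA}-I),\qquad B:=B(1).$$
The matrix $B(t)$ is invertible for every real $t\ne0$. Define
$$\mathrm dN^V_t:=\mathrm dV_t-AV_t\,\mathrm dt=(a+h(V_t))\,\mathrm dt+\sigma(V_t)\,\mathrm dW_t+\xi(V_{t-})\,\mathrm dL_t,\qquad N^V_0=0,$$
and the Lévy process $N_t:=at+\sigma_\infty W_t+L_t$. Variation of constants gives
$$V_t=e^{(t-s)A}V_s+\int_s^te^{(t-r)A}\mathrm dN^V_r,\qquad\int_s^tV_r\,\mathrm dr=B(t-s)V_s+\int_s^tB(t-r)\,\mathrm dN^V_r.\tag{2.1}$$

**Proposition 2.2.** *Assume A1, and A2 or A3.*

*a) The process $V$ has an invariant law with a finite first moment. It is the only invariant law of the chain $(V_k)_k$, and under it the sequence $(Y_k)_k$ is ergodic.*

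*b) We have*
$$U_k:=B^{-1}(Y_{k+1}-\Phi Y_k)=\int_k^{k+2}\psi(r-k)\,\mathrm dN^V_r,\tag{2.2}$$
*where*
$$\psi(r):=\big(I-B^{-1}B(1-r)\big)\mathbb 1_{[0,1]}(r)+B^{-1}B(2-r)\,\mathbb 1_{(1,2]}(r).$$
*The matrix $\psi(r)$ is invertible for $0<r<2$, and $\psi(r)+\psi(r+1)=I$ for $0\le r\le1$.*

Under $\mathbb P$, the process $V$ is stationary and indexed by $\mathbb R$, with filtration $(\mathscr F_t)$. Under $\mathbb P_v$, it starts from $v$ at time $0$. A prime always refers to a second model.

## 3. Identification of the coefficients

The first proposition recovers an incomplete sampling window from complete ones.

**Proposition 3.1.** *Let two models satisfy A1 and A2 and give the same law to $(Y_{-4},\dots,Y_1)$. Then $A=A'$ and $\nu=\nu'$. Moreover,*
$$\mathbb E\big(F\,\xi(V_s)^\alpha e^{iu\cdot X_s}\big)=\mathbb E'\big(F\,\xi'(V_s)^\alpha e^{iu\cdot X_s}\big)\tag{3.1}$$
*for all $s\in(0,1)$, all $u\in\mathbb R^d$ and all bounded measurable functions $F$ of $(Y_{-4},\dots,Y_{-1})$.*

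The second says that four past increments are enough to test a function of the present state.

**Proposition 3.2.** *Assume A1 and A2. If $f$ is continuous with compact support and*
$$\mathbb E\big(f(V_0)\mid Y_{-4},\dots,Y_{-1}\big)=0,$$
*then $f=0$.*

Letting $s\to0$ in (3.1) and applying Proposition 3.2 leads to the main result.

**Theorem 3.3.** *Let $\Delta>0$ be arbitrary. If two stationary models satisfying A1 and A2 give the same law to $(X_\Delta,X_{2\Delta},\dots,X_{6\Delta})$, then*
$$b=b',\qquad\sigma\sigma^\top=\sigma'\sigma'^\top,\qquad\xi=\xi',\qquad\nu=\nu'.$$

For an affine drift, second moments already remove aliasing. The next formula involves no matrix logarithm, and places no restriction on the imaginary parts or multiplicities of the eigenvalues.

**Theorem 3.4.** *Let $d\ge1$ and $\Delta>0$. Let $V$ be a stationary, square integrable, adapted solution of*
$$\mathrm dV_t=(AV_t+a)\,\mathrm dt+\mathrm dM_t,$$
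*where $A$ is stable and $M$ is a martingale with $\mathrm{Var}(M_t-M_s)=(t-s)\Sigma$ for a positive definite $\Sigma$. Put $\Gamma_k:=\mathrm{Cov}(X_{(k+1)\Delta}-X_{k\Delta},X_\Delta)$. Then the matrices*
$$J:=(I-\Gamma_2\Gamma_1^{-1})^{-1},\qquad\Lambda:=\Big(\frac{\Gamma_0+J\Gamma_1+(J\Gamma_1)^\top}{\Delta}\Big)^{1/2},\qquad K:=\Lambda^{-1}J^2\Gamma_1\Lambda^{-1}$$
*are well defined, and*
$$A=-\Lambda\big(K+(KK^\top)^{1/2}\big)^{-1}\Lambda^{-1},\qquad\Sigma=A\Lambda^2A^\top .$$

This formula is the first step in the treatment of nonlinear diffusions without jumps.

**Theorem 3.5.** *Let $\Delta>0$ be arbitrary. If two stationary models satisfying A1 and A3 give the same law to $(X_{k\Delta})_{k\ge1}$, then $b=b'$ and $\sigma\sigma^\top=\sigma'\sigma'^\top$.*

## 4. Estimation of the drift function

We minimize a contrast over a compact, possibly infinite-dimensional, family of models.

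**A4.** The models are indexed by a compact metric space $\Theta$, which contains the true one.

i) Each model satisfies A1, and A2 or A3.

ii) The Lipschitz constants of $b,\sigma,\xi$, the uniform norms of $a+h,\sigma,\xi$, and $\int(|z|^2\wedge|z|)\,\nu(\mathrm dz)$ are bounded over $\Theta$.

iii) The matrix $A$, the functions $b,\sigma,\xi$ and the law of $L_1$ depend continuously on $\theta$. We use locally uniform convergence for functions and weak convergence for laws.

For example, by the Arzelà-Ascoli theorem, $h$ may range in the jump case over all functions with a given Lipschitz constant and a given bounded envelope vanishing at infinity.

Let $(e_j)_{j\ge1}$ enumerate the functions $\exp(i\sum_{l=1}^{\ell}u_l\cdot y_l)$ with $\ell\ge1$ and $u_l\in\mathbb Q^d$, and let $\ell_j$ be the number of arguments of $e_j$. Define
$$\gamma_n(\theta):=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{k=0}^{n-\ell_j}e_j(Y_k,\dots,Y_{k+\ell_j-1})-\mathbb E_\theta\,e_j(Y_0,\dots,Y_{\ell_j-1})\Big|^2.$$
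Let $(\hat b_n,\hat\sigma_n,\hat\xi_n)$ be the coefficients of a measurable minimizer $\hat\theta_n$ of $\gamma_n$ over $\Theta$.

**Theorem 4.1.** *Under A4, for every fixed $\Delta>0$, the estimators $\hat b_n$, $\hat\sigma_n\hat\sigma_n^\top$ and $\hat\xi_n$ converge almost surely to $b$, $\sigma\sigma^\top$ and $\xi$, uniformly on compact sets.*

## 5. Examples

Let $d=2$ and let $\mathsf J$ be the rotation by $\pi/2$.

**Model 1: Rotating drift with Student jumps.** For $j\in\mathbb Z$ and $\alpha>1$, take $\xi=1$ and
$$b_j(v)=-v+\frac{3v}{1+|v|^2}+\frac{2\pi j}\Delta\mathsf Jv,\qquad\sigma(v)=\frac{|v|^2+3}{|v|^2+1}\,I,\qquad\nu(\mathrm dz)=\frac{\mathrm dz}{(1+|z|^2)^{1+\alpha/2}} .$$
Assumptions A1 and A2 hold.

Let $V$ be the stationary solution for $j=0$, and put $O_t=\exp(2\pi jt\mathsf J/\Delta)$. By rotation invariance, $(\int O\,\mathrm dW,\int O\,\mathrm dL)$ has the law of $(W,L)$. Hence $O_tV_t$ solves the equation with drift $b_j$. It equals $V_t$ at all times $k\Delta$, so it is stationary by Proposition 2.2,a).

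Thus all the drifts $b_j$ give the same law to $(V_{k\Delta})_k$. By Theorem 3.3, the integrated observations distinguish each $b_j$ from every other drift allowed by A1 and A2.

**Model 2: Stable noise.** The same two conclusions hold if $\sigma=0$ and $L$ is isotropic and $\alpha$-stable, with $1<\alpha<2$.

**Model 3: Brownian noise.** Take $\nu=0$ and $\sigma=I$, and multiply the nonlinear term of $b_j$ by a smooth radial cutoff. The values $V_{k\Delta}$ are again aliased, and Theorem 3.5 applies.

## 6. Proofs

The constant $C$ may change from line to line. We use two facts repeatedly.

- By integration by parts, the integral of a continuous, piecewise smooth deterministic kernel against a path is a bounded linear functional of that path for the uniform norm.
- Such an integral against $N$ is infinitely divisible, so its characteristic function has no zero.

Let $\tau_r$ be the first positive time at which $L$ makes a jump of norm larger than $r$. Under A2, set $\varphi(v):=(1+|v|^2)^{-(d+\alpha)/2}$ and $\kappa:=\xi^\alpha$.

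**Lemma 6.1.** *Assume A1, and A2 or A3, and let $T>0$.*

*a) We have $\sup_v\mathbb E_v\big(\sup_{t\le T}|N^V_t|\big)<\infty$.*

*b) As $|v|\to\infty$, $\sup_{t\le T}|N^V_t-N_t|\to0$ in $\mathbb P_v$-probability.*

*c) Given $c>0$ and $j\in\mathbb N$, every sufficiently small $\varepsilon>0$ satisfies*
$$\sup_v\mathbb P_v\Big(\sup_{t\le2,\ t<\tau_{\varepsilon R}}|N^V_t|\ge cR\Big)=O(R^{-j}),\qquad R\to\infty.$$

*d) Under A2, $\mathbb E_v\varphi(V_t)\le C\varphi(v)$ for all $v$ and all $t\le2$.*

*Proof.* a) The integrands defining $N^V$ are bounded. Apply Doob's inequality to the Brownian part and the small jumps, and bound the large jumps in $L^1$.

b) By a) and (2.1), $\inf_{t\le T}|V_t|\to\infty$ in probability. The bounded integrands $h(V)$, $\sigma(V)-\sigma_\infty$ and $\xi(V_-)-1$ therefore tend to zero uniformly in probability. So do their integrals.

c) Put $S_0=0$ and $S_{l+1}=\inf\{t>S_l:|N^V_t-N^V_{S_l}|\ge\varepsilon R\}$. By a) and the strong Markov property,
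$$\mathbb P_v(S_j\le2)\le\big(C/(\varepsilon R)\big)^j.$$
For $t<S_j\wedge\tau_{\varepsilon R}$ we have $|N^V_t|\le j(1+\|\xi\|_\infty)\varepsilon R$. This is less than $cR$ when $\varepsilon$ is small.

d) Let $\mathcal L$ be the generator of $V$. We have $(1+|v|)|\nabla\varphi|+|\nabla^2\varphi|\le C\varphi$. Hence the drift, the diffusion, the bounded jumps and the compensator each contribute at most $C\varphi$ to $\mathcal L\varphi$.

Outside a ball, $\lambda\le C\varphi$. Since $\xi$ is bounded above and away from zero, the large jumps contribute at most
$$C\int\varphi(v+x)\varphi(x)\,\mathrm dx\le C\varphi(v).$$
The last inequality holds because $|x|$ or $|v+x|$ is at least $|v|/2$. Thus $\mathcal L\varphi\le C\varphi$, and Gronwall's lemma concludes. ∎

We now construct the statistic which locates a jump inside a window. Let $P$ be the positive definite solution of $A^\top P+PA=-I$, and put $\|x\|^2=x^\top Px$. For $w\ne0$, the function $t\mapsto\|e^{tA}w\|$ decreases from $\infty$ to $0$ on $\mathbb R$, with nonvanishing derivative. Let $\Pi_z$ denote the Euclidean projection onto $z^\perp$.

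For $(y,w)\in\mathbb R^{2d}$, define $Z\in\mathbb R^d$, $S\in\mathbb R$ and $\rho\in\mathbb R^d$ by
$$Z:=w+Ay,\qquad\|e^{SA}w\|=\|Z\|,\qquad\rho:=\Pi_Z\big(y-B(S)w\big).$$
If $w=0$ or $Z=0$, set $S=0$ and $\rho=0$.

**Lemma 6.2.** *Fix $t\in\mathbb R$. Suppose that $w_R\to w\ne0$, $e_R\to e$ and $\tilde e_R\to\tilde e$ as $R\to\infty$, and put $z=e^{tA}w$. At the points $(RB(t)w_R+e_R,\ Rw_R+\tilde e_R)$,*
$$(S,\ Z/R,\ \rho)\longrightarrow\big(t,\ z,\ \Pi_z(e-B(t)\tilde e)\big).$$

*Proof.* We have $Z=Re^{tA}w_R+O(1)$. Where $w$ and $Z$ are nonzero, $S$ is smooth and homogeneous of degree zero. It equals $t$ at $(B(t)w_R,w_R)$, so $S=t+O(1/R)$ at the given points. The vector to be projected is therefore
$$R\big(B(t)-B(S)\big)w_R+e_R-B(S)\tilde e_R=R(t-S)z+e-B(t)\tilde e+o(1).$$
It is bounded, and $\Pi_Z\to\Pi_z$, which annihilates $z$. ∎

The next lemma describes the data on the event
$$\Omega_R:=\{|Y_1-\Phi Y_0|>R\}.$$
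Let $\tilde N$ be a copy of $N$ independent of $V$. For $s\in(0,2)$, $z\in\mathbb R^d$ and $0\le k\le4$, put
$$y_k(s,z):=\int_k^{k+1}\mathbb 1_{t>s}\,e^{(t-s)A}z\,\mathrm dt,$$
$$\zeta_k(s):=\int_k^{k+1}\Big(\mathbb 1_{t<s}V_t+\mathbb 1_{t>s}\int_s^te^{(t-r)A}\mathrm d\tilde N_r\Big)\mathrm dt.$$
We write $y(s,z)$ and $\zeta(s)$ for the vectors with these five components. Note that $y_1-\Phi y_0=B\psi(s)z$. The set
$$D:=\{(s,z)\in(0,2)\times\mathbb R^d:|B\psi(s)z|>1\}$$
is open, and $|z|\ge c_0$ on $D$ for some $c_0>0$.

**Lemma 6.3.** *Assume A1 and A2. Let $G_R$ be uniformly bounded measurable functions on $(\mathbb R^d)^5$. Suppose that, for almost every $(s,z)\in D$,*
$$G_R\big(Ry(s,z)+e_R\big)\to G(s,z,e)\qquad\text{whenever }e_R\to e.$$
*Then, for every bounded $\mathscr F_0$-measurable $F$,*
$$R^\alpha\,\mathbb E\big(F\,G_R(Y_0,\dots,Y_4)\mathbb 1_{\Omega_R}\big)\longrightarrow\iint_D\mathbb E\big(F\kappa(V_s)\,G(s,z,\zeta(s))\big)\,m(z)\,\mathrm dz\,\mathrm ds.$$

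*Proof.* Let $\tau=\tau_{\varepsilon R}$. By (2.2) and Lemma 6.1,c), we can fix $\varepsilon<c_0/\|\xi\|_\infty$ such that $\mathbb P(\Omega_R,\tau\ge2)=o(R^{-\alpha})$.

On $\{\tau<2\}$, apply the strong Markov property and the compensation formula at $\tau$, and write the landing point as $Rz$. Up to $o(1)$, the left-hand side becomes
$$\int_0^2\mathbb E\Big(F\,\mathbb 1_{\tau\ge s}\int m_R(z,V_s)\,H_R(s,z)\,\mathrm dz\Big)\mathrm ds,$$
where
$$m_R(z,v):=\frac{R^{d+\alpha}}{\xi(v)^d}\,\lambda\Big(\frac{Rz-v}{\xi(v)}\Big)\mathbb 1_{|Rz-v|>\varepsilon R\xi(v)}.$$
The factor $H_R(s,z)$ is the expectation of $G_R\mathbb 1_{\Omega_R}$ when the path is frozen on $[0,s)$ and restarted from $Rz$ at time $s$.

For fixed $v$, the function $m_R(\cdot,v)$ converges almost everywhere to $\kappa(v)m(z)\mathbb 1_{|z|>\varepsilon\xi(v)}$. Its integral is $R^\alpha\nu(|x|>\varepsilon R)$, which does not depend on $v$ and converges to the integral of the limit. By Scheffé's lemma, the convergence holds in $L^1(\mathrm dz)$.

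Now fix the frozen path and $z\ne0$. By (2.1) and Lemma 6.1,b),
$$(Y_0,\dots,Y_4)-Ry(s,z)\to\zeta(s)$$
in probability, where $\tilde N$ is built from the noise driving the restarted path. So, for almost every $(s,z)$, $H_R(s,z)$ converges to $\mathbb 1_D(s,z)$ times the expectation of $G(s,z,\zeta(s))$ over $\tilde N$.

Finally, $\mathbb 1_{\tau\ge s}\to1$, and $|z|>\varepsilon\xi(v)$ on $D$. Dominated convergence concludes. ∎

In particular, $R^\alpha\mathbb P(\Omega_R)$ has a positive finite limit. Moreover, $\mathbb E\kappa(V_s)$ does not depend on $s$. Hence, conditionally on $\Omega_R$,
$$(Y_0,\dots,Y_4)/R\ \text{ converges in law to }\ y(s,z),\quad\text{where }(s,z)\text{ has density proportional to }m(z)\mathbb 1_D.\tag{6.1}$$

### 6.1. Proof of Proposition 2.2

Split the first integral in (2.1) into unit intervals. Lemma 6.1,a) and the stability of $A$ give
$$\sup_{v,t}\mathbb E_v|V_t-e^{tA}v|<\infty.\tag{6.2}$$
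The process is Feller, so the Krylov-Bogolyubov argument yields an invariant law with a finite first moment.

We claim that the laws of $V_1$ from any two starting points are not mutually singular. Under A3, both are equivalent to Lebesgue measure by Girsanov's theorem. Under A2, take $r$ so large that $\lambda>0$ on $\{|z|>r\}$. From any starting point, $(\tau_r,V_{\tau_r})$ has a density which is positive at all $(s,z)$ with $s$ small and $|z|$ large. Two such laws have a common component, and the claim follows from the strong Markov property.

Consequently $(V_k)$ cannot have two mutually singular invariant laws, so it has only one invariant law. The same then holds for the chain $(V_{k+1},Y_k)$, which is therefore ergodic. This proves a).

For b), insert (2.1) into $Y_{k+1}-\Phi Y_k$ and use
$$Be^{tA}-\Phi B(t)=B-B(t)=e^{tA}B(1-t).$$
The last expression gives the invertibility of $\psi$ on $(0,1]$. The other properties of $\psi$ follow from its definition. ∎

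### 6.2. Proof of Proposition 3.1

By stationarity, any six consecutive $Y_k$ have the same law in the two models.

**Step 1: $\Phi=\Phi'$.** Define $\Omega_R$ with the matrix $\Phi$ of the first model. This event belongs to $\mathscr F_2$ in both models. By (2.2), Lemma 6.1,a) and the Markov property, $Y_3-\Phi Y_2$ is tight conditionally on $\Omega_R$. The second model gives the same conclusion for $Y_3-\Phi'Y_2$.

Therefore $(\Phi-\Phi')Y_2/R\to0$ in conditional probability. By (6.1), $Y_2/R$ converges in law to $Be^{(2-s)A}z$, which has a density. Hence $\Phi=\Phi'$, and the two models define the same event $\Omega_R$.

**Step 2: $A=A'$.** Let $\mathcal S$ be the support of the conditional limit law of $(Y_0,Y_1)/R$. It is common to both models. We have $y_0=-B(s-1)B^{-1}y_1$ for $s<1$, and $y_0=0$ for $s\ge1$. Thus
$$\mathcal S\subset\big\{(-B(t)B^{-1}x,\ x):t\in[-1,0],\ x\in\mathbb R^d\big\}.$$
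Conversely, since $D$ is open and $m>0$, such a point belongs to $\mathcal S$ if $|x|>1$ and $t<0$ is close enough to $0$.

Fix $|x|>1$ and let $t\uparrow0$. The inclusion for the second model gives $t'\in[-1,0)$ with
$$B(t)B^{-1}x=B'(t')B'^{-1}x.$$
Since $B'(t')$ is invertible for $t'\ne0$, we must have $t'\to0$. Comparing directions in the limit shows that $B^{-1}x$ and $B'^{-1}x$ are parallel.

Every nonzero vector is thus an eigenvector of $B'B^{-1}$, so $B'=cB$ for a scalar $c$. From $AB=\Phi-I=A'B'$ we obtain $A=cA'$. Finally, $\operatorname{tr}A=\log\det\Phi=\operatorname{tr}A'$, and this number is negative. Hence $c=1$.

**Step 3: the law of $N$.** The linear statistics $U_2$ and $U_3$ are now the same in both models, and they vanish at $y(s,z)$. By Lemma 6.3, conditionally on $\Omega_R$,
$$(U_2,U_3)\ \text{ converges in law to }\ \Big(\int\psi(r-2)\,\mathrm dN_r,\ \int\psi(r-3)\,\mathrm dN_r\Big).$$
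The kernel $\psi(r-2)+\psi(r-3)$ consists of the two halves of $\psi$, separated by a unit interval on which it equals $I$. It follows that
$$\lim_{R\to\infty}\frac{\mathbb E(e^{iu\cdot(U_2+U_3)}\mid\Omega_R)}{\mathbb E(e^{iu\cdot U_2}\mid\Omega_R)}=\mathbb E\,e^{iu\cdot N_1}.$$
So $N$ and $N'$ have the same law. In particular $\nu=\nu'$, $\alpha=\alpha'$ and $m=m'$.

**Step 4: the incomplete window.** Let $g$ be continuous with compact support in $(-1,0)\times(\mathbb R^d\setminus\{0\})$. Take
$$G_R:=g(S,Z/R)\,e^{-iu\cdot\rho},\qquad(S,Z,\rho)\text{ evaluated at }(-Y_0,\ B^{-1}Y_1).$$
This is the same function of $(Y_0,Y_1)$ in both models.

For $s\in(1,2)$, Lemma 6.2 applies with $t=0$, and the limit $G$ is zero. For $s\in(0,1)$, it applies with $t=s-1$ and $w=e^{(1-s)A}z$, and gives
$$G(s,z,e)=g(s-1,z)\exp\big(i\,\Pi_zu\cdot(e_0+B(s-1)B^{-1}e_1)\big).$$
By the definition of $\zeta$,
$$\zeta_0(s)+B(s-1)B^{-1}\zeta_1(s)=X_s+\eta_s,$$
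where $\eta_s$ is the integral against $\tilde N$ of a kernel depending only on $s$ and $A$. Its characteristic function $\chi_s$ has no zero, and it is the same in both models by Steps 2 and 3.

Lemma 6.3 now shows that
$$\iint_{D\cap\{s<1\}}g(s-1,z)\,\chi_s(\Pi_zu)\,\mathbb E\big(F\kappa(V_s)e^{i\Pi_zu\cdot X_s}\big)\,m(z)\,\mathrm dz\,\mathrm ds$$
is the same in both models. Since $g$ is arbitrary, the expectations in the integrand agree almost everywhere on $D\cap\{s<1\}$. They are continuous in $(s,z)$, so they agree everywhere on this open set.

Given $s$ and $u$, choose $z\ne0$ orthogonal to $u$. This is where $d\ge2$ is used. As $\psi(s)$ is invertible, we can rescale $z$ so that $(s,z)\in D$. Then $\Pi_zu=u$, which gives (3.1). ∎

### 6.3. Proof of Proposition 3.2

For $r\in(0,1)$, put
$$\mathcal T_r(u):=\int_{\mathbb R^d}\mathbb E_x\big(e^{iu\cdot X_r}f(V_r)\big)\,\mathrm dx.$$
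By Lemma 6.1,d), the integrand is bounded by $C\varphi(x)$. So $\mathcal T$ is continuous in $(r,u)$, and
$$\mathcal T_r(p/r)\to\int e^{ip\cdot x}f(x)\,\mathrm dx\qquad\text{as }r\to0.$$
It therefore suffices to prove that $\mathcal T=0$.

Fix $u$, and let $g$ be continuous with compact support in $(0,1)\times(\mathbb R^d\setminus\{0\})$. This time set
$$G_R(Y_0,Y_1):=g(S,Z/R)\,e^{iu\cdot\rho},\qquad(S,Z,\rho)\text{ evaluated at }(Y_1,\ \Phi B^{-1}Y_0),$$
and
$$\mathcal K_R(v):=R^{d+\alpha}\,\mathbb E_{Rv}\big(G_R(Y_0,Y_1)f(V_2)\big).$$

**Step 1: $\mathcal K_R$ is bounded uniformly in $R\ge1$ and $v$.** If $G_R\ne0$, then $|Z|/R$ is bounded below. As $Z$ is linear in $(Y_0,Y_1)$, this forces $|V_t|\ge cR$ for some $t\le2$, with $c>0$ fixed. Apply the strong Markov property at the first such time, and then Lemma 6.1,d). Since $|f|\le C\varphi$, the expectation is $O(R^{-d-\alpha})$.

**Step 2: the limit of $\mathcal K_R$.** We show that $v_R\to v\ne0$ implies
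$$\mathcal K_R(v_R)\to\mathcal K(v):=\int_1^2m(-z_s)\,g(s-1,z_s)\,\tilde\chi_s(\Pi_{z_s}u)\,\mathcal T_{2-s}(\Pi_{z_s}u)\,\mathrm ds.\tag{6.3}$$
Here $z_s:=e^{sA}v$, and $\tilde\chi_s$ is a characteristic function without zeros which does not depend on $v$.

Let $c=\frac12\min_{0\le s\le2}|z_s|$ and $\tau=\tau_{\varepsilon R}$. By (2.1) and Lemma 6.1,c), we can fix $\varepsilon<c$ such that
$$\mathbb P_{Rv_R}\big(|V_t|<cR\text{ for some }t\le2\text{ with }t<\tau\big)=o(R^{-d-\alpha}).$$
Outside this event and for large $R$, the condition $f(V_2)\ne0$ requires $\tau\le2$ and $|V_{\tau-}|\ge cR$. In particular $\xi(V_{\tau-})=1$. The compensation formula, with landing point $x$, gives
$$\mathcal K_R(v_R)=o(1)+\int_0^2\!\!\int\mathbb E_{Rv_R}\Big(\mathbb 1_{\{\tau\ge s,\ |V_s|\ge cR,\ |x-V_s|>\varepsilon R\}}\,R^{d+\alpha}\lambda(x-V_s)\,H_R(s,x)\Big)\mathrm dx\,\mathrm ds.$$
Here $H_R(s,x)$ is the expectation of $G_Rf(V_2)$ when the path is frozen on $[0,s)$ and restarted from $x$.

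On the event in the indicator, $R^{d+\alpha}\lambda(x-V_s)\le C$. Also $|H_R(s,x)|\le C\varphi(x)$ by Lemma 6.1,d). We may thus take the limit for fixed $(s,x)$. Since $V_s/R\to z_s$ in probability, the indicator tends to $1$ and $R^{d+\alpha}\lambda(x-V_s)\to m(-z_s)$.

If $s<1$, then $Y_1$ does not depend on $R$, and $Y_0/R\to B(s)v\ne0$. Hence $S\to0$ and $G_R\to0$.

If $1<s<2$, let $X^x_{2-s}$ be the integral of the restarted path over $[s,2]$. By (2.1),
$$Y_1=RB(s-1)\Phi v_R+X^x_{2-s}+\ell_1(N^V),\qquad\Phi B^{-1}Y_0=R\Phi v_R+\ell_0(N^V),$$
where $\ell_0$ and $\ell_1$ are integrals over $[0,s)$ of kernels depending only on $s$ and $A$. By Lemmas 6.1,b) and 6.2,
$$(S,\ Z/R,\ \rho)\to\big(s-1,\ z_s,\ \Pi_{z_s}(X^x_{2-s}+\tilde\eta_s)\big)$$
in probability, where $\tilde\eta_s:=\ell_1(N)-B(s-1)\ell_0(N)$. This variable is infinitely divisible and independent of the restarted path. Let $\tilde\chi_s$ be its characteristic function. Integrating over $x$ gives (6.3).

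**Step 3: conclusion.** By stationarity, the hypothesis on $f$ implies
$$\mathbb E\big(\mathbb 1_{\Omega_R}G_R(Y_2,Y_3)f(V_4)\big)=0.$$
By the Markov property at time $2$, this means $\mathbb E(\mathcal K_R(V_2/R)\mid\Omega_R)=0$.

Conditionally on $\Omega_R$, the difference $V_2-B^{-1}Y_2$ is tight. So, by (6.1), $V_2/R$ converges in law to $e^{(2-s)A}z$. This limit has a density $\varpi$. Considering $s\in[\frac12,1]$ shows that $\varpi>0$ almost everywhere outside a ball.

Steps 1 and 2 and the extended continuous mapping theorem give $\int\mathcal K(v)\varpi(v)\,\mathrm dv=0$. Substitute $z=e^{sA}v$ in this integral. Since $g$ is arbitrary,
$$\varpi(e^{-sA}z)\,m(-z)\,\tilde\chi_s(\Pi_zu)\,\mathcal T_{2-s}(\Pi_zu)=0$$
for almost every $(s,z)\in(1,2)\times\mathbb R^d$. Hence $\mathcal T_{2-s}(\Pi_zu)=0$ for almost all $(s,z)$ with $|z|$ large, and by continuity for all of them. Taking $z$ orthogonal to $u$ gives $\mathcal T_{2-s}(u)=0$. ∎

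### 6.4. Proof of Theorem 3.3

We already have $\nu=\nu'$ from Proposition 3.1. Let $F$ be as in that proposition. Take $u=p/s$ in (3.1) and let $s\to0$. By uniqueness of Fourier transforms,
$$\mathbb E\big(F\kappa(V_0)g(V_0)\big)=\mathbb E'\big(F\kappa'(V_0)g(V_0)\big)\tag{6.4}$$
for all bounded measurable $g$.

With $g=1/\kappa'$, the right-hand side is $\mathbb E'F=\mathbb EF$. Proposition 3.2 then applies to the compactly supported function $\kappa/\kappa'-1$ and gives $\xi=\xi'$. By (6.4), the vector $(Y_{-4},\dots,Y_{-1},V_0)$ has the same law in both models.

We now expand (3.1) to order $s$. For $0\le t\le s$, set
$$\Xi_t:=X_t/s+(1-t/s)V_t.$$
Then $\Xi_0=V_0$, $\Xi_s=X_s/s$ and $\mathrm d\Xi_t=(1-t/s)\,\mathrm dV_t$. For $g\in\mathcal C_c^\infty$, put $G(x,v):=g(x)\kappa(v)$. For $r\in[0,1]$, put $\mathcal D_r:=r\nabla_x+\nabla_v$ and
$$
\begin{aligned}
\mathcal L_rG(x,v):={}&b(v)\cdot\mathcal D_rG+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(v)\,\mathcal D_r^2G\big)\\
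&+\int\Big(G\big(x+r\xi(v)z,\ v+\xi(v)z\big)-G-\xi(v)z\cdot\mathcal D_rG\Big)\nu(\mathrm dz).
\end{aligned}
$$
This function is continuous in $(r,x,v)$ and bounded by $C(1+|v|)$. Itô's formula gives
$$\frac1s\,\mathbb E\Big(F\big(G(X_s/s,V_s)-G(V_0,V_0)\big)\Big)=\int_0^1\mathbb E\big(F\,\mathcal L_{1-r}G(\Xi_{rs},V_{rs})\big)\,\mathrm dr.$$
The paths are right-continuous, and $(V_t)$ is uniformly integrable by stationarity. As $s\to0$, the right-hand side therefore tends to
$$\mathbb E\Big(F\int_0^1\mathcal L_rG(V_0,V_0)\,\mathrm dr\Big).$$
By (3.1) and (6.4), the left-hand side is the same in both models.

Put $\beta:=b-b'$ and $\delta:=\sigma\sigma^\top-\sigma'\sigma'^\top$. The jump terms of the two models cancel, so $\mathbb E(Ff(V_0))=0$ for every $F$, where
$$f:=\beta\cdot\big(\tfrac12\kappa\nabla g+g\nabla\kappa\big)+\tfrac16\kappa\operatorname{tr}(\delta\nabla^2g)+\tfrac12\nabla g\cdot\delta\nabla\kappa+\tfrac12\,g\operatorname{tr}(\delta\nabla^2\kappa).$$
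This function is continuous with compact support. By Proposition 3.2, it vanishes identically.

Fix $v$. Choosing $g(v)=0$, $\nabla g(v)=0$ and an arbitrary Hessian gives $\delta(v)=0$. Choosing next $g(v)=0$ and an arbitrary gradient gives $\beta(v)=0$. ∎

### 6.5. Proof of Theorem 3.4

Rescaling time by $\Delta$ multiplies $A$ and $\Sigma$ by $\Delta$, $\Lambda$ by $\Delta^{-1/2}$, and $K$ by $\Delta^{-1}$. The formulas are preserved, so we take $\Delta=1$.

The matrix $\Gamma:=\mathrm{Var}(V_0)$ is positive definite and satisfies $A\Gamma+\Gamma A^\top=-\Sigma$. For $t\ge0$, $\mathrm{Cov}(V_t,V_0)=e^{tA}\Gamma$. Integrating gives
$$\Gamma_k=\Phi^{k-1}(I-\Phi)^2A^{-2}\Gamma,\qquad k\ge1.$$
Thus $J=(I-\Phi)^{-1}$, $J\Gamma_1=\sum_{k\ge1}\Gamma_k$ and $J^2\Gamma_1=A^{-2}\Gamma$. Moreover,
$$\Lambda^2=\int_{\mathbb R}\mathrm{Cov}(V_t,V_0)\,\mathrm dt=-A^{-1}\Gamma-\Gamma A^{-\top}=A^{-1}\Sigma A^{-\top},$$
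which is the formula for $\Sigma$.

Replacing $V$ by $\Lambda^{-1}V$, we may assume $\Lambda=I$. Put $H:=A^{-1}$ and $G:=H\Gamma H^\top$. The Lyapunov equation becomes $AG+GA^\top=-I$, or equivalently
$$HG+GH^\top+HH^\top=0.$$
Also $K=H^2\Gamma=HGA^\top=-H-G$. Hence
$$KK^\top=HH^\top+HG+GH^\top+G^2=G^2.$$
As $G$ is positive definite, $G=(KK^\top)^{1/2}$. Therefore $A^{-1}=-K-(KK^\top)^{1/2}$. ∎

### 6.6. Proof of Theorem 3.5

Put $\Sigma=\sigma\sigma^\top$. Let $V^0$ be the stationary Gaussian solution of $\mathrm dV^0_t=(AV^0_t+a)\,\mathrm dt+\sigma\,\mathrm dW_t$, with covariance matrix $\Gamma$ and local averages $Y^0_k$.

**Step 1: $A=A'$ and $\Sigma=\Sigma'$.** By (2.1), $V-V^0$ is bounded by a constant. So, for every linear form $\ell$ in finitely many local averages,
$$R^{-2}\log\mathbb E\,e^{R\ell(Y)}\to\tfrac12\mathrm{Var}\,\ell(Y^0).$$
The covariances of $(Y^0_k)$ are thus the same in both models, and Theorem 3.4 applies.

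**Step 2: steering the process.** For a finitely supported sequence $(p_k)$ in $\mathbb R^d$, set
$$p(t):=\sum_k\psi(t-k)^\top p_k,\qquad\mu_p(t):=\int_{-\infty}^te^{(t-r)A}\Sigma p(r)\,\mathrm dr.$$
Let $V^p$ coincide with $V$ before the support of $p$, and then solve (1.1) with the additional drift $\Sigma p(t)$. Then
$$V^p_t=V^0_t+\mu_p(t)+\int_{-\infty}^te^{(t-r)A}h(V^p_r)\,\mathrm dr.\tag{6.5}$$
By (2.2) and Girsanov's theorem,
$$\mathcal M(p):=e^{-\int(p\cdot a+\frac12p\cdot\Sigma p)\,\mathrm dt}\ \mathbb E\,e^{\sum_kp_k\cdot U_k}=\mathbb E\exp\Big(\int p(t)\cdot h(V^p_t)\,\mathrm dt\Big).$$

We claim that, with $C$ independent of $p$ and $k$,
$$\int_k^{k+1}|p(t)|\,|h(V^p_t)|\,\mathrm dt\le C\Big(1+\sup_{[k,k+1]}|V^0|\Big).\tag{6.6}$$
By (6.5), the integrand vanishes unless $|\mu_p|\le\varrho:=C+\sup_{[k,k+1]}|V^0|$. Also $|p|\le C(|\dot\mu_p|+|\mu_p|)$.

On $(k,k+1)$ we have $\ddot p=-A^\top\dot p$. Each coordinate of $\dot\mu_p$ therefore solves a linear differential equation with constant coefficients that do not depend on $p$. Nonzero solutions of such an equation have a uniformly bounded number of zeros on a unit interval. So each coordinate of $\mu_p$ has a bounded number of intervals of monotonicity, and
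$$\int_k^{k+1}|\dot\mu_p|\mathbb 1_{|\mu_p|\le\varrho}\,\mathrm dt\le C\varrho.$$
This proves (6.6).

If only $p_0$ is nonzero, (6.6) shows that $\log\mathcal M(p)$ is bounded in $p_0$, in both models. Since $\int\psi=I$, the linear form $p_0\cdot(a-a')$ is bounded. Hence $a=a'$ and $\mathcal M=\mathcal M'$.

**Step 3: a path which returns to the origin.** Put
$$Q(t):=\int_t^\infty e^{(2-r)A}\Sigma\psi(r)^\top\mathrm dr.$$
For $t\le0$,
$$Q(t)B^\top=\mathrm{Cov}(V^0_2,Y^0_1-\Phi Y^0_0)=B(\Gamma-\Phi\Gamma\Phi^\top),$$
and $\Gamma-\Phi\Gamma\Phi^\top$ is positive definite. For $1\le t<2$,
$$Q(t)B^\top=\int_0^{2-t}\dot B(r)\Sigma B(r)^\top\mathrm dr,$$
whose symmetric part $\frac12B(2-t)\Sigma B(2-t)^\top$ is positive definite. So $Q(t)$ is invertible in both ranges.

For an integer $T\ge1$, take
$$q(t):=\psi(t+T+2)^\top q_*+\psi(t)^\top q_0+\psi(t-1)^\top q_1.$$
Given $(q_0,q_1)$, choose $q_*$ so that $\mu_q(3)=0$, which is possible because $Q(0)$ is invertible. Then
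$$\mu_q(t)=-e^{(t-3)A}\big(\Phi Q(t)q_0+Q(t-1)q_1\big),\qquad-T\le t\le3.$$

Call $(q_0,q_1)$ *good* if the bracket is nonzero for all $t<3$. For each such $t$, one of $Q(t)$ and $Q(t-1)$ is invertible. The pairs which are not good are therefore covered by locally Lipschitz images of subsets of $\mathbb R^{d+1}$. If $d\ge2$, almost every pair is good. If $d=1$, the pair $(1,1)$ is good, since $Q>0$ on $(-\infty,2)$.

Fix a good pair and put $e:=B^{-\top}q_1\ne0$. As $x\downarrow0$,
$$q(3-x)=xe+O(x^2),\qquad\mu_q(3-x)=-\tfrac12x^2\Sigma e+O(x^3).\tag{6.7}$$

**Step 4: recovering $h$.** For $c\in\mathbb R^d$, take
$$p=Rq+\psi(\cdot-1)^\top Q(0)^{-1}c,$$
so that $\mu_p(3)=c$. Write $\mathcal M(p)=\mathbb E\,e^{I_0+I_1}$, where $I_0$ and $I_1$ are the contributions of $[-T-2,-T]$ and $[0,3]$. The variable $I_0$ is $\mathscr F_{-T}$-measurable and does not depend on $c$. By (6.6), $e^{\pm I_0}$ and $e^{I_1}$ are bounded in every $L^k$, uniformly in $R$ and $T$.

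Fix $T$ and a sample point. By (6.5), the functions $V^p-R\mu_q$ are bounded and equicontinuous on $[-T,3]$, uniformly in $R$. Since the pair is good, (6.7) shows that $h(V^p_t)$ vanishes on $[-T,3]$ except where $3-t=O(R^{-1/2})$. Substituting $r=R(3-t)^2/2$ and using (6.7) again, we obtain
$$I_1-H(V^p_3)\to0\quad\text{as }R\to\infty,\qquad\text{where }H(v):=\int_0^\infty e\cdot h(v-r\Sigma e)\,\mathrm dr.$$
The function $H$ is bounded and Lipschitz. By (6.5),
$$\limsup_{R\to\infty}|V^p_3-V^0_3-c|\le\|h\|_\infty\int_T^\infty|e^{rA}|\,\mathrm dr.$$
Moreover, $V^0_3$ differs from a variable independent of $\mathscr F_{-T}$ by a term which tends to $0$ in $L^2$ as $T\to\infty$. Together with the moment bounds, this yields
$$\lim_{T\to\infty}\limsup_{R\to\infty}\Big|\frac{\mathcal M(p)}{\mathbb E\,e^{I_0}}-\mathbb E\,e^{H(V^0_3+c)}\Big|=0.$$

Dividing by the value at $c=0$ removes $\mathbb E\,e^{I_0}$. So the function $c\mapsto\mathbb E\,e^{H(V^0_3+c)}$ is the same in both models, up to a constant factor. The law of $V^0_3$ is the same nondegenerate Gaussian in both, and convolution with it is injective on bounded continuous functions. Hence $H-H'$ is constant.

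The derivative of $H$ in the direction $\Sigma e$ is $e\cdot h$, so $e\cdot h=e\cdot h'$. The vectors $e$ obtained from good pairs span $\mathbb R^d$, and thus $h=h'$. ∎

### 6.7. Proof of Theorem 4.1

We use the following case of Kurtz and Protter [13, Theorem 5.4]. Suppose that uniformly Lipschitz coefficients converge locally uniformly, and that the driving Lévy processes and the independent initial values converge in law. Then the solutions converge in law for the Skorokhod topology. Their condition on the integrators holds because a convergent sequence of Lévy processes has bounded truncated characteristics.

Let $\theta_l\to\theta$. The bound (6.2) is uniform over $\Theta$, so the invariant laws are tight. By the result just quoted, each of their limit points is invariant for the model $\theta$. By Proposition 2.2, it is the unique invariant law. The stationary solutions thus converge in law, and $\theta\mapsto\mathbb E_\theta e_j$ is continuous for every $j$. In particular, $\gamma_n$ is continuous and has a measurable minimizer.

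Let $\theta_0$ be the true model. By the ergodic theorem, almost surely every empirical mean in $\gamma_n$ converges to $\mathbb E_{\theta_0}e_j$. Hence
$$\gamma_n(\hat\theta_n)\le\gamma_n(\theta_0)\to0.$$
Every limit point of $(\hat\theta_n)$ therefore gives $(Y_k)$ the same law as $\theta_0$.

A model satisfying A2 and a model satisfying A3 cannot give the same law. Indeed, $\mathbb P(\Omega_R)$ decays polynomially under the first, whereas the $Y_k$ have Gaussian tails under the second. By Theorem 3.3 or Theorem 3.5, every limit point has the true $b$, $\sigma\sigma^\top$ and $\xi$. The compactness of $\Theta$ and A4,iii) give the convergence. ∎
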